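\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\def\w{\mathbf w}\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\bb{\mathbf b}\def\dd{\mathbf d}\def\uu{\mathbf u}\def\vv{\mathbf v}
\def\ZZ{\mathbb Z}\def\RR{\mathbb R}\def\BB{\mathbb B}
\def\EE{\mathbb E}\def\GG{\mathbb G}\def\O{\mathcal O}
\def\eps{\varepsilon}\def\Prob{\mathsf{Prob}}\def\dist{\mathsf{dist}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\title{The Cost of Stable Exponential Analysis Along Few Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for analyzing a signal
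$$
f(\x)=\sum_{\w\in W}a_\w\exp(-i\ip{\x}{\w}),\qquad \x\in\RR^q,\quad q\ge2,
$$
replace a full grid of samples by a few lines. We ask how long these lines must be. Let $W$ consist of at most $K$ points of the unit ball, separated by $\eta\le K^{-1/q}$. We take $2n-1$ equidistant samples, with step at most $1$, on each of a fixed number of lines. The lines have $L$ directions and are centered within distance $n$ of the origin. We construct sets $W$ for which the amplitudes cannot be recovered stably in $\ell^2$ unless
$$
n\eta\gtrsim (K/\log K)^{1-1/q+1/L},
$$
even if $W$ is known and the lines are chosen to suit it. For known $W$, random directions attain this exponent. When $\eta=K^{-1/q}$, the lines thus need $K^{1+1/L}$ samples up to logarithms, while a full grid needs $\O(K)$. We also prove that the best separation of a one dimensional projection of $W$ has order exactly $\eta K^{-2+1/q}$ in the worst case. Finally, we give bounds for unknown frequencies under strong Gaussian noise.
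\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$\alpha$ & The exponent $1-1/q+1/L$\\
$\BB$ & Closed unit ball of $\RR^q$\\
$\bb_p$, $\Delta_j$ & Offsets and steps of a design $D$\\
$\eta$ & Separation of the frequencies in the Euclidean norm\\
$\kappa(W,D)$ & Stability constant, Eqn.~\eqref{eq:kappa}\\
$L$, $P$ & Number of steps, number of offsets\\
$\Phi_n$, $\Psi_n$ & Localized kernel and its majorant, Eqn.~\eqref{eq:loc}\\
$\mathcal W(K,\eta)$ & Class of frequency sets, Section~\ref{sec:model}
\end{tabular}

\section{Introduction}\label{sec:intro}
In radar, tomography and array processing, one observes noisy values of
\begin{equation}\label{eq:f}
f(\x)=\sum_{\w\in W}a_\w\exp(-i\ip{\x}{\w}),\qquad \x\in\RR^q,
\end{equation}
and seeks the set $W$ of at most $K$ frequencies, together with the amplitudes $a_\w$. Let the frequencies be $\eta$-separated. In one variable, stability sets in when the number of consecutive samples has order $1/\eta$, whatever the value of $K$ \cite{moitra}. In $q$ variables, a full grid with side of order $1/\eta$ is stable \cite{potts,kunis}. Such a grid has about $\eta^{-q}$ points.

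To reduce this number, one can sample on a few lines and solve a univariate problem on each \cite{potts,cuyt,ddp}. Mhaskar, Kitimoon and Raj \cite{mkr} do this with localized kernels, using $q$ directions and $2n-1$ samples per line. Their Theorem~4.1 tolerates noise as large as a small multiple of $\sqrt{n/\log n}$ times the least amplitude. It requires $n$ to exceed the reciprocal of the separation of the \emph{projected} frequencies. In their Section~5, they observe that the directions should be chosen to make this separation large, and that they do not know how to do so without the ground truth. We study how much could be gained if the ground truth were available, and if their algorithm could be replaced by any other.

The closest earlier work is that of Dossal, Duval and Poon \cite{ddp}. They recover $K$ random points from $q+1$ fixed radial lines with $n=\O(K^2)$, and show that the projected separation of random points in a fixed direction has order $K^{-2}$. For arbitrary sets, the projection arguments in \cite{chen,liu} give sufficient conditions which lose a power of $K$. These results do not bound what the best lines can achieve, and they rely on projections which separate all the frequencies at once. For known integer frequencies, one rank-1 lattice may need order $K^2$ nodes (see \cite[Section~2.1]{kkv}), and K\"ammerer \cite{kam} reduces this to $\O(K\log K)$ with a logarithmic number of lattices. Those lattices wrap around the torus, so the separation $\eta$ plays no role. We know of no earlier matching bounds for several optimally chosen line segments.

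In this paper, we find the exponent for a fixed number $L$ of directions, with steps short enough to avoid aliasing. For known frequencies and $\eta\le K^{-1/q}$, the worst case threshold for $\ell^2$ stability is
\begin{equation}\label{eq:alpha}
n\eta= K^{\alpha},\qquad \alpha=1-\frac1q+\frac1L,
\end{equation}
up to constants and a factor $(\log K)^\alpha$. The lower bound is the main result. It holds for directions chosen with knowledge of $W$, and it is unaffected by a fixed number of parallel copies of each line. For the $q$ directions of \cite{mkr}, we have $\alpha=1$. The separation that can be handled stably in the worst case is then $K/n$ up to a logarithm, in contrast to $1/n$ in one variable.

Section~\ref{sec:model} describes the sampling model, and Section~\ref{sec:back} collects the background. In Section~\ref{sec:main} we state and prove the main theorem, and also determine the best separation of a single projection. Section~\ref{sec:unknown} treats unknown frequencies.

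\section{System model}\label{sec:model}
We fix integers $q\ge2$, $L\ge1$ and $P\ge1$. Throughout, $K\ge2$ and $0<\eta\le K^{-1/q}$. Up to a constant, $K^{-1/q}$ is the largest possible separation of $K$ points in the unit ball $\BB$. Let $\mathcal W(K,\eta)$ be the class of sets $W\subset\BB$ with $2\le|W|\le K$ whose points are at mutual distance at least $\eta$.

A \emph{design of order $n$} consists of steps $\Delta_1,\ldots,\Delta_L$ and offsets $\bb_1,\ldots,\bb_P$ in $\RR^q$ with
\begin{equation}\label{eq:design}
|\Delta_j|\le1,\qquad |\bb_p|\le n.
\end{equation}
The signal is observed at all the points $\bb_p+\ell\Delta_j$, where $\ell\in\ZZ$ and $|\ell|<n$. The bound on the steps keeps $\ip{\Delta_j}{\w}$ in $[-1,1]$, so that there is no aliasing. Sub-Nyquist steps are outside the scope of this paper. With this normalization, the samples $f(\Delta_{d_2}+\ell\Delta_{d_1})$ of \cite[Algorithm~2]{mkr} belong to a design with $L=P=q$.

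For a design $D$ and a signal \eqref{eq:f}, we write
\begin{equation}\label{eq:kappa}
\|f\|_D^2=\frac1n\sum_{p=1}^P\sum_{j=1}^L\sum_{|\ell|<n}|f(\bb_p+\ell\Delta_j)|^2,\qquad
\kappa(W,D)=\min\Big\{\|f\|_D:\sum_{\w\in W}|a_\w|^2=1\Big\}.
\end{equation}
Thus $\kappa(W,D)$ is the least singular value of the normalized Vandermonde matrix.

\medskip
\noindent\textbf{Stable sampling problem.}
\textit{How large must $n$ be so that every $W\in\mathcal W(K,\eta)$ has a design $D$ of order $n$ with $\kappa(W,D)$ bounded below independently of $K$ and $\eta$?}

\section{Theoretical background}\label{sec:back}
\noindent\textbf{Constant convention.}
\textit{We write $c,c_1,\ldots$ for positive constants which depend only on $q,L,P$ and the filter $H$ below, and which may change from place to place. The symbols $\lesssim$, $\gtrsim$, $\sim$ and $\O$ hide such constants.}
\medskip

Fix an even, infinitely differentiable $H:\RR\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Let
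$$
\Phi_n(t)=\hbar_n\sum_{|\ell|<n}H(\ell/n)e^{i\ell t},
$$
where $\hbar_n\le 1/n$ is chosen so that $\Phi_n(0)=1$. The localization estimate in \cite[Section~3]{mkr} gives
\begin{equation}\label{eq:loc}
|\Phi_n(t)|\lesssim\Psi_n(t):=\frac1{1+n^2t^2},\qquad |t|\le\pi.
\end{equation}
For $\y\in\BB$, we define
\begin{equation}\label{eq:sigma}
\sigma_j(\y)=\hbar_n\sum_{|\ell|<n}H(\ell/n)f(\bb_1+\ell\Delta_j)e^{i\ell\ip{\Delta_j}{\y}}
=\sum_{\w\in W}a_\w e^{-i\ip{\bb_1}{\w}}\Phi_n(\ip{\Delta_j}{\y-\w}).
\end{equation}

We use the large sieve inequality and its dual \cite{mont} in the following form. If $\lambda_1,\ldots,\lambda_r\in[-1,1]$ are $1/n$-separated, then for all complex coefficients,
\begin{equation}\label{eq:sieve}
\sum_{|\ell|<n}\Big|\sum_k z_ke^{i\ell\lambda_k}\Big|^2\le9n\sum_k|z_k|^2,\qquad
\sum_k\Big|\sum_{|\ell|<n}z'_\ell e^{i\ell\lambda_k}\Big|^2\le9n\sum_{|\ell|<n}|z'_\ell|^2.
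\end{equation}

\subsection{Probabilistic background}
The estimates here are the usual energy estimates for random projections, which go back to Kaufman \cite{kaufman}. If $\uu$ is uniform on the unit sphere and $\vv\ne0$, then
\begin{equation}\label{eq:zone}
\Prob(|\ip{\uu}{\vv}|\le t)\lesssim t/|\vv|,\qquad t>0.
\end{equation}
Since $\Psi_n(t)>s$ implies $|t|<1/(n\sqrt s)$, integration over $s\in(0,1)$ gives $\EE\Psi_n(\ip{\uu}{\vv})\lesssim1/(n|\vv|)$.

Let $W\in\mathcal W(K,\eta)$, and let $\w(\y)$ be a point of $W$ nearest to $\y$. The other points of $W$ are at distance at least $\eta/2$ from $\y$. By a comparison of volumes, the $k$-th nearest of them is at distance $\gtrsim\eta k^{1/q}$. Hence
\begin{equation}\label{eq:energy}
\sum_{\w\ne\w(\y)}\frac1{|\y-\w|}\lesssim\frac{K^{1-1/q}}{\eta}.
\end{equation}
Let $\gamma\in(0,1/2]$ be a small constant. We call the index $j$ \emph{clear at} $\y$ if
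$$
\sum_{\w\ne\w(\y)}\Psi_n(\ip{\Delta_j}{\y-\w})\le\gamma.
$$
If $\Delta_j$ is uniform on the unit sphere, Markov's inequality gives
\begin{equation}\label{eq:clear}
\Prob(j\mbox{ is not clear at }\y)\lesssim\frac{K^{1-1/q}}{\gamma\,n\eta}.
\end{equation}

\section{Main result}\label{sec:main}
We state the main theorem in Section~\ref{sec:statement}, treat a single projection in Section~\ref{sec:one}, and prove the main theorem in Section~\ref{sec:proof}.

\subsection{Main theorem}\label{sec:statement}
\begin{theorem}\label{thm:main}
Let $q\ge2$, $0<\eta\le K^{-1/q}$, and $\alpha=1-1/q+1/L$. There is a constant $\Gamma=\Gamma(q,L,P)$ such that the following statements hold.
\begin{itemize}
\item (\textbf{Lower bound})\\
Let $0<\eps\le1/2$ and $K\ge\eps^{-\Gamma}$. There exists $W\in\mathcal W(K,\eta)$ such that $\kappa(W,D)\le\eps$ for every design $D$ of order
\begin{equation}\label{eq:range}
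n\le\frac{\eps^{\Gamma}}{\eta}\left(\frac K{\log K}\right)^{\alpha}.
\end{equation}
More precisely, for each such $D$ there is a signal $F$ with frequencies in $W$ and $\|F\|_D\le\eps$, which has one amplitude equal to $1$ and all others at most $\eps$ in modulus.
\item (\textbf{Upper bound})\\
Let $W\in\mathcal W(K,\eta)$, and let the steps be independent and uniform on the unit sphere. With probability at least $1-c\,(K^\alpha/(n\eta))^L$, we have $\kappa(W,D)\ge c_1$ for every choice of the offsets.
\end{itemize}
\end{theorem}

\begin{rem}{\rm
In the worst case, knowing $W$ before choosing the directions saves at most a factor $\O((\log K)^\alpha)$ over choosing them at random. Since $\eps$ may be a small negative power of $K$, the constant $\kappa$ can be made polynomially small whenever $n\eta\le K^{\alpha-\theta}$ for a fixed $\theta>0$. We have not optimized $\Gamma$. The theorem concerns stability, and does not conflict with recovery from few exact samples as in \cite{cuyt}. \qed}
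\end{rem}

\subsection{Illustration for a single projection}\label{sec:one}
The quantity which \cite{mkr} proposes to maximize is the separation of a projection. Its best value is
$$
\mathsf{gap}(W)=\max_{|\uu|=1}\ \min_{\w\ne\w'\in W}|\ip{\uu}{\w-\w'}|.
$$
For this quantity there is an explicit example, with no logarithmic loss.

\begin{theorem}\label{thm:gap}
For $q\ge2$, $K\ge2$ and $0<\eta\le K^{-1/q}$,
$$
\inf_{W\in\mathcal W(K,\eta)}\mathsf{gap}(W)\sim\eta K^{-2+1/q},
$$
with constants depending only on $q$.
\end{theorem}

\begin{proof}
By \eqref{eq:zone} and \eqref{eq:energy}, a random projection brings some pair within distance $t$ with probability $\lesssim tK^{2-1/q}/\eta$. This proves that $\mathsf{gap}(W)\gtrsim\eta K^{-2+1/q}$.

For the converse, two points at distance $\eta$ suffice when $K$ is bounded. Otherwise, let $m=\lfloor cK^{1/q}\rfloor\ge4q$ with a small $c$, and let $\delta=qm^{1-2q}$. Enumerate $\{0,2,\ldots,2m-2\}^q$ as $\z_1,\ldots,\z_{m^q}$. For $k=1,\ldots,q$, form $Q_k$ from the grid $\{-m,\ldots,3m\}^q$ by moving each $\z_\nu$ to $\z_\nu+\nu\delta\mathbf e_k$, where $\mathbf e_k$ is the $k$-th coordinate vector. No point moves by more than $qm^{1-q}\le1/4$, so $Q_k$ is $1/2$-separated.

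Let $|\uu|=1$, and choose $k$ with $|u_k|\ge1/\sqrt q$. The pigeonhole principle on $\{0,\ldots,m\}^q$ gives a nonzero $\dd\in\ZZ^q$ with $|\dd|_\infty\le m$ and $|\ip{\uu}{\dd}|\le\sqrt q\,m^{1-q}$. After dividing by a power of $2$, we may assume that $\dd$ has an odd coordinate. After a change of sign, $t=\ip{\uu}{\dd}/u_k$ lies in $[0,m^q\delta]$. Choose $\nu$ with $|t-\nu\delta|\le\delta$. The grid point $\z_\nu+\dd$ has not been moved, and
$$
\big|\ip{\uu}{(\z_\nu+\dd)-(\z_\nu+\nu\delta\mathbf e_k)}\big|=|u_k|\,|t-\nu\delta|\le\delta.
$$
Place translates of $Q_1,\ldots,Q_q$ side by side, and dilate their union by $2\eta$. For small $c$, this gives $W\in\mathcal W(K,\eta)$ with $\mathsf{gap}(W)\le2\eta\delta\lesssim\eta K^{-2+1/q}$.
\end{proof}

For this set, the hypothesis of \cite[Theorem~4.1]{mkr} forces $n\eta\gtrsim K^{2-1/q}$, whichever basis with $|\Delta_j|\le1$ is used. Table~\ref{tab} compares the resulting numbers of samples.

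\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Requirement & Samples & Source\\
\hline
Stability on a full grid & $\O(K)$ & \cite{potts,kunis}\\
Stability along the best $L$ directions & $K^{1+1/L}$, up to logarithms & Theorem~\ref{thm:main}\\
A $1/n$-separated projection in the best direction & $\sim K^2$ & Theorem~\ref{thm:gap}\\
\hline
\end{tabular}
\caption{Worst case numbers of samples when $\eta=K^{-1/q}$.}\label{tab}
\end{table}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The upper bound rests on the idea, familiar from multiple rank-1 lattices \cite{kam}, that each frequency needs to be isolated on only one line.

\medskip
\noindent\textsc{Proof of the upper bound.}
Suppose that every $\w\in W$ has a clear index. Partition $W$ into sets $W_j$ so that $j$ is clear at each point of $W_j$. For $\w\in W_j$, \eqref{eq:loc}, \eqref{eq:sigma} and the Cauchy--Schwarz inequality give
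$$
|a_\w|^2\lesssim|\sigma_j(\w)|^2+\gamma\sum_{\w'\in W}|a_{\w'}|^2\Psi_n(\ip{\Delta_j}{\w-\w'}).
$$
Since $\gamma\le1/2$, the numbers $\ip{\Delta_j}{\w}$, $\w\in W_j$, are $1/n$-separated. Hence $\sum_{\w\in W_j}\Psi_n(\ip{\Delta_j}{\w-\w'})\lesssim1$ for each $\w'$, and \eqref{eq:sieve} gives $\sum_{\w\in W_j}|\sigma_j(\w)|^2\lesssim\|f\|_D^2$. Summing over $\w$ and $j$, we obtain
$$
\sum_\w|a_\w|^2\lesssim\|f\|_D^2+\gamma\sum_\w|a_\w|^2,
$$
with a constant independent of $\gamma$. For a small enough fixed $\gamma$, this yields $\kappa(W,D)\gtrsim1$. By \eqref{eq:clear} and independence, some $\w$ has no clear index with probability $\lesssim K(K^{1-1/q}/(n\eta))^L=(K^\alpha/(n\eta))^L$.
\qed
\medskip

The lower bound uses signals modeled on
$$
1-\frac1r\sum_{k=1}^re^{-ik\eta x_2}-\frac1r\sum_{k=1}^re^{-ik\eta x_1}.
$$
On either coordinate axis, one average cancels the constant, and the other has mean square about $1/r$. The frequencies form a center with two arms. We must build one separated set which contains such a configuration for \emph{every} design, including those with nearly parallel or very unequal steps.

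From now on $\eps$ is smaller than a suitable constant, and $r=\lceil\eps^{-2}\rceil$. Let $\bb_1,\ldots,\bb_P,\x_1,\ldots,\x_L\in\RR^q$. A \emph{star} for $(\bb,\x)$ consists of a center $\z$, disjoint $r$-point sets $S_1,\ldots,S_L$ not containing $\z$, and a reflexive, transitive relation $\preceq$ on $\{1,\ldots,L\}$, such that for all $p,h,j$:
\begin{itemize}
\item[(S1)] $|e^{i\ip{\bb_p}{\w-\z}}-1|\le\eps$ for $\w\in S_h$;
\item[(S2)] if $h\preceq j$, then $|\ip{\x_j}{\w-\z}|\le\eps$ for $\w\in S_h$;
\item[(S3)] if $h\not\preceq j$, then $|\ip{\x_j}{\w-\w'}|\ge1$ for distinct $\w,\w'\in S_h$.
\end{itemize}
The star is \emph{strict} if these conditions hold with the bounds $\eps/2$, $\eps/2$ and $2$, respectively. The conditions are preserved when the points are translated. They are also preserved when the points are multiplied by a positive number and $(\bb,\x)$ is divided by it.

\begin{lemma}\label{lem:star}
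Let $D$ be a design of order $n$, and $\x_j=n\Delta_j$. If $W\subset\BB$ contains a star for $(\bb,\x)$, then there is a signal $F$ with frequencies in $W$ and $\|F\|_D\lesssim\eps$, which has one amplitude equal to $1$ and all others $\O(\eps^2)$.
\end{lemma}

\begin{proof}
There are numbers $\omega_h$ with $|\omega_h|\le2^L$ such that $\sum_{h\preceq j}\omega_h=1$ for every $j$. Indeed, choose one representative of each equivalence class of $\preceq$, and put $\omega_h=0$ for the other indices. The representatives are partially ordered, and on them we define recursively $\omega_h=1-\sum_{h'\prec h}\omega_{h'}$. Let
$$
F(\y)=e^{-i\ip{\y}{\z}}\Big(1-\sum_{h=1}^L\omega_hF_h(\y)\Big),\qquad
F_h(\y)=\frac1r\sum_{\w\in S_h}e^{-i\ip{\y}{\w-\z}}.
$$
Consider the samples $\y=\bb_p+\ell\Delta_j$ on one line. If $h\preceq j$, then $|F_h(\y)-1|\le2\eps$ by (S1) and (S2). These terms therefore cancel the constant $1$ up to $\O(\eps)$. If $h\not\preceq j$, then (S3) and \eqref{eq:sieve} give $n^{-1}\sum_{|\ell|<n}|F_h(\bb_p+\ell\Delta_j)|^2\le9/r\le9\eps^2$. The triangle inequality completes the proof.
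\end{proof}

The next lemma is the core of the argument. Its construction was suggested by the classical facts that a grid has many lines containing many of its points \cite[Chapter~4]{matousek}, and that a projective map preserves these lines while changing their directions. We use a version of this phenomenon in which several dilated lattices are superimposed.

\begin{lemma}\label{lem:block}
There is a constant $\Gamma_0\ge1$ with the following property. For every $m\ge\eps^{-\Gamma_0}$ there is a random $\eps^{\Gamma_0}$-separated set $Q\subset2m\BB$ such that, for each fixed $(\bb,\x)$ with $\max_j|\x_j|\le m^{q\alpha}$,
$$
\Prob\big(Q\mbox{ contains a strict star for }(\bb,\x)\big)\ge\eps^{\Gamma_0}.
$$
\end{lemma}

\begin{proof}
Let $R=\lceil\eps^{-P-3}\rceil$ and $\tau=\eps/R^2$.

\smallskip
\noindent\emph{Step 1: The random set.}
Let $\Lambda$ be a uniformly random rotation of $\ZZ^q$. Given $\Lambda$, choose $s_h$ uniformly in $[R,2R)$ and $\xi_h$ uniformly in $\RR^q/\Lambda$, for $h=1,\ldots,L$, all independently. We define lattices and \emph{layers}, indexed by $\iota=0$ and by $\iota=(h,k)$, $1\le k\le R$:
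$$
\Lambda_0=\Pi_0=\Lambda,\qquad \Lambda_{h,k}=\frac{s_h}{s_h+k}\Lambda,\qquad \Pi_{h,k}=\frac{s_h}{s_h+k}(k\xi_h+\Lambda).
$$
Each layer is $1/2$-separated. From each layer, keep the points which lie in $2m\BB$ and are at distance at least $\tau$ from all the other layers. The points kept form a $\tau$-separated set $Q$. Its distribution does not depend on $(\bb,\x)$.

For $\z\in\Lambda$, let
$$
C_h(\z)=\Big\{\vv:\ \z+\frac R{s_h}\vv\in s_h(\xi_h+\Lambda)\Big\},\qquad t_k(s)=\frac Rs-\frac R{s+k}.
$$
Given $\Lambda$ and $s_h$, the set $C_h(\z)$ is a uniformly random coset of $(s_h^2/R)\Lambda$. If $\z+R\vv/s_h=s_h(\xi_h+\lambda)$ with $\lambda\in\Lambda$, then
\begin{equation}\label{eq:collinear}
\z+t_k(s_h)\vv=\frac{s_h}{s_h+k}(\z+k\xi_h+k\lambda)\in\Pi_{h,k},\qquad 1\le k\le R.
\end{equation}
Thus a single vector $\vv\in C_h(\z)$ produces $R$ collinear points, one in each layer $\Pi_{h,k}$. For $R\le s\le2R$ and $1\le k\le R$, we have
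\begin{equation}\label{eq:t}
t_0(s)=0,\qquad t_k(s)\le\frac12,\qquad t_k(s)-t_{k-1}(s)\ge\frac1{9R}.
\end{equation}

\smallskip
\noindent\emph{Step 2: The relation $\preceq$.}
Fix $(\bb,\x)$. Write $\x_h=|\x_h|\uu_h$ with $|\uu_h|=1$, and let $g_h=\min(m,1/|\x_h|)$, with $g_h=m$ if $\x_h=0$. Let $Z_h$ be a rectangular box centered at $0$, with half-width $g_h$ along $\uu_h$ and half-width $m$ along its other $q-1$ axes. Put
$$
M_{jh}=\min\{t\ge1:Z_h\subseteq tZ_j\}.
$$
Then $M_{jj}=1$, $M_{jh}\le M_{jk}M_{kh}$, and $|\ip{\x_j}{\vv}|\le M_{jh}$ on $Z_h$. Since $Z_h\subseteq\sqrt q\,m\BB$, a value $M_{jh}>\sqrt q$ can arise only from the axis $\uu_j$, and only when $g_j<m$. Therefore
\begin{equation}\label{eq:M}
M_{jh}>\sqrt q\quad\Longrightarrow\quad\max_{\vv\in Z_h}|\ip{\x_j}{\vv}|=M_{jh}.
\end{equation}
The intervals $(A,A^2]$ with $A=(R/\eps^2)^{2^k}$, $0\le k\le L^2$, are disjoint. We fix one which contains none of the numbers $M_{jh}$, and define $h\preceq j$ to mean $M_{jh}\le A$. This relation is reflexive. It is transitive because $M_{jh}\le A^2$ implies $M_{jh}\le A$. Note that $A\le\eps^{-c}$. We set
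$$
Y_h=(\eps/A)Z_h.
$$
If $h\preceq j$, then $|\ip{\x_j}{\vv}|\le\eps$ on $Y_h$. Otherwise, by \eqref{eq:M}, the maximum of $|\ip{\x_j}{\vv}|$ on $Y_h$ exceeds $\eps A\ge R/\eps$.

\smallskip
\noindent\emph{Step 3: Most choices of arms are good.}
Fix $\Lambda$. For $s_h\in[R,2R)$ and $\vv_h\in Y_h$, put $\dd_0=0$ and $\dd_{h,k}=t_k(s_h)\vv_h$. We call $(s_h,\vv_h)_{h=1}^L$ \emph{good} if:
\begin{itemize}
\item[(G1)] for each $h$, there are $r$ values of $k\in\{1,\ldots,R\}$ such that $|e^{i\ip{\bb_p}{\dd_{h,k}}}-1|\le\eps/2$ for all $p$;
\item[(G2)] $|\ip{\x_j}{\vv_h}|\ge18R$ whenever $h\not\preceq j$;
\item[(G3)] $\dist(\dd_\iota-\dd_{\iota'},\Lambda_{\iota'})\ge\tau$ whenever $\iota\ne\iota'$.
\end{itemize}
We claim that independent uniform choices of the $s_h$ and $\vv_h$ are good with probability $1-\O(\eps)\ge1/2$.

For (G1), fix $\vv_h$ and divide the unit circle into $\O(1/\eps)$ arcs of length at most $\eps/2$. Color each $s>0$ by the $P$ arcs containing the numbers $\exp(iR\ip{\bb_p}{\vv_h}/s)$. There are $\O(\eps^{-P})$ colors, and $k$ qualifies in (G1) if $s_h$ and $s_h+k$ have the same color. Given its fractional part, $s_h$ is uniform on a progression with $R$ terms and step $1$. It has $r$ qualifying values of $k$ unless it is among the last $r$ terms of its color. This exception has probability $\lesssim r\eps^{-P}/R\lesssim\eps$.

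For (G2), $\ip{\x_j}{\vv_h}$ is a sum of $q$ independent centered uniform variables. By Step~2, one of them has half-range at least $R/(q\eps)$. Conditioning on the others, we see that $|\ip{\x_j}{\vv_h}|<18R$ with probability at most $18q\eps$.

For (G3), fix all the $s_h$. By \eqref{eq:t}, there is an $h$ such that $\dd_\iota-\dd_{\iota'}$ equals $t\vv_h$ plus a vector independent of $\vv_h$, with $|t|\ge1/(9R)$. Since $q\ge2$, the box $Y_h$ has an axis of half-width $\eps m/A$. Fix everything except this coordinate of $\vv_h$. Then $\dd_\iota-\dd_{\iota'}$ is uniform on a segment of length at least $2\eps m/(9AR)$, which exceeds $1$ if $\Gamma_0$ is large. As $\Lambda_{\iota'}$ is $1/2$-separated, the segment meets $\O(1)$ of the $\tau$-balls around its points per unit length. Each ball covers length at most $2\tau$. So each pair $\iota,\iota'$ fails with probability $\O(\tau)$, and the total is $\O(R^2\tau)=\O(\eps)$. This proves the claim.

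Let $N$ be the number of tuples $(\z,\vv_1,\ldots,\vv_L)$ such that
$$
\z\in\Lambda\cap m\BB,\qquad \vv_h\in C_h(\z)\cap Y_h\ \ (1\le h\le L),\qquad (s_h,\vv_h)_h\mbox{ is good}.
$$
For such a tuple, \eqref{eq:collinear} gives $\Pi_\iota=\z+\dd_\iota+\Lambda_\iota$ for all $\iota$. Also $|\dd_\iota|\le m$. By (G3), the points $\z+\dd_\iota$ are distinct and belong to $Q$. Let $S_h$ consist of $r$ points $\z+\dd_{h,k}$ supplied by (G1). By Step~2, (G2) and \eqref{eq:t}, these form a strict star with center $\z$. It remains to bound $\Prob(N>0)$ from below.

\smallskip
\noindent\emph{Step 4: Two moments of $N$.}
Let $\rho=c_0m^{1-q}$. The sum of $1/|\lambda|$ over nonzero $\lambda\in\ZZ^q\cap2m\BB$ is $\O(m^{q-1})$. By \eqref{eq:zone}, for a small fixed $c_0$, the following holds with probability at least $1/2$:
\begin{equation}\label{eq:dioph}
|\ip{\uu_h}{\lambda}|\ge\rho\qquad\mbox{for all $h$ and all nonzero }\lambda\in\Lambda\cap2m\BB.
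\end{equation}
We fix such a $\Lambda$, and take expectations over the $s_h$ and $\xi_h$.

Put $\beta_h=g_hm^{q-1}$, so that $\mathrm{vol}(Y_h)=(2\eps/A)^q\beta_h$. The assumption $|\x_h|\le m^{q\alpha}$ gives
\begin{equation}\label{eq:beta}
\beta_h\ge m^{-q/L},\qquad\mbox{and hence}\qquad \prod_h(1+\beta_h)\le2^Lm^q\prod_h\beta_h.
\end{equation}
Given the $s_h$, the sets $C_1(\z),\ldots,C_L(\z)$ are independent uniform cosets of lattices with covolumes in $[R^q,(4R)^q]$. There are $\sim m^q$ choices of $\z$. Thus Step~3 gives
\begin{equation}\label{eq:first}
\EE N\gtrsim\mu,\qquad \mu:=m^q\prod_h\frac{\mathrm{vol}(Y_h)}{R^q}=\Big(\frac{2\eps}{AR}\Big)^{qL}m^q\prod_h\beta_h.
\end{equation}

For $\y\in\Lambda\cap2m\BB$, let $\nu_h(\y)$ be the number of $\lambda\in\Lambda$ with $\y-s_h\lambda\in Z_h$. This number does not depend on $\xi_h$. If $\vv\in C_h(\z)\cap Y_h$ and $\vv'\in C_h(\z')\cap Y_h$, then for some $\lambda\in\Lambda$,
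$$
\z-\z'-s_h\lambda=(R/s_h)(\vv'-\vv)\in2Y_h\subseteq Z_h.
$$
For given $\z,\z'$, the pair $(\vv,\lambda)$ determines $\vv'$. We drop the requirement of goodness, and average first over the $\xi_h$ and then over the $s_h$. This gives
\begin{equation}\label{eq:second}
\EE N^2\lesssim\mu\sum_{\y\in\Lambda\cap2m\BB}\ \prod_h\EE\nu_h(\y).
\end{equation}

Every $\lambda$ counted by $\nu_h(\y)$ satisfies
$$
|\lambda|\le\frac{(2+\sqrt q)m}R\le m,\qquad\Big|\ip{\uu_h}{\lambda}-\frac{\ip{\uu_h}{\y}}{s_h}\Big|\le\frac{g_h}R.
$$
By \eqref{eq:dioph}, the numbers $\ip{\uu_h}{\lambda}$, $\lambda\in\Lambda\cap m\BB$, are $\rho$-separated. Hence $\nu_h(\y)\le1+2g_h/\rho\lesssim1+\beta_h$.

For $\y\ne0$ we have the better bound $\EE\nu_h(\y)\lesssim\beta_h$. If $g_h\ge\rho$, it follows from the previous estimate. Suppose that $g_h<\rho$, and put $a=|\ip{\uu_h}{\y}|$, so that $a\ge\rho$. The variable $\ip{\uu_h}{\y}/s_h$ ranges over an interval of length at most $a$, and has density at most $4R/a$. So at most $1+(a+2g_h)/\rho\le4a/\rho$ vectors $\lambda$ can ever be counted, each with probability at most $8g_h/a$. Thus $\EE\nu_h(\y)\le32g_h/\rho\lesssim\beta_h$.

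We insert these bounds in \eqref{eq:second} and use \eqref{eq:beta}:
$$
\EE N^2\lesssim\mu\Big(\prod_h(1+\beta_h)+m^q\prod_h\beta_h\Big)\lesssim\mu\,m^q\prod_h\beta_h.
$$
By \eqref{eq:first} and the Cauchy--Schwarz inequality,
$$
\Prob(N>0)\ge\frac{(\EE N)^2}{\EE N^2}\gtrsim\Big(\frac{\eps}{AR}\Big)^{qL}.
$$
The condition \eqref{eq:dioph} costs a further factor $1/2$. Since $A$, $R$ and $1/\tau$ are all at most $\eps^{-c}$, the lemma holds with a large enough $\Gamma_0$.
\end{proof}

\noindent\textsc{Proof of the lower bound.}
Let $\delta=\eps^{\Gamma_0}$, and define $m$ and $T$ by
$$
m^q=\eps\,\delta^{q+1}\frac K{\log K},\qquad T=m^{q\alpha}.
$$
If $K\ge\eps^{-c}$ with a large $c$, then $1/\delta\le m\le K$, so Lemma~\ref{lem:block} applies.

Consider all tuples $(\bb,\x)$ whose vectors lie in $T\BB$. They have a net of at most $K^{c}$ tuples which approximates each vector within $\eps/(8m)$. Since $Q$ has diameter at most $4m$, a strict star in $Q$ for a tuple of the net is a star for every tuple that it approximates.

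Take $J=\lceil c_1\delta^{-1}\log K\rceil$ independent copies of $Q$, with $c_1$ so large that $K^c(1-\delta)^J<1$. With positive probability, every tuple of the net has a strict star in some copy. We fix such copies.

Translate the copies to the centers of $J$ distinct cubes of side $5m$, packed in a ball of radius $\O(mJ^{1/q})$ about the origin. Their union is $\delta$-separated. Let $W$ be this union dilated by $\eta/\delta$. Since $J(m/\delta)^q\lesssim\eps K$, the set $W$ has $\O(\eps K)$ points, and lies in a ball of radius $\lesssim\eta(\eps K)^{1/q}\le\eps^{1/q}$. For small $\eps$, we conclude that $W\in\mathcal W(K,\eta)$.

Let $D$ be any design of order $n\le\delta T/\eta$. By \eqref{eq:design}, the vectors $(\eta/\delta)\bb_p$ and $(\eta/\delta)n\Delta_j$ lie in $T\BB$. Hence $W$ contains a star for the vectors $\bb_p$ and $n\Delta_j$. Lemma~\ref{lem:star} supplies the required $F$, with $\O(\eps)$ in place of $\eps$. Moreover, $\delta T\ge\eps^c(K/\log K)^\alpha$.

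Finally, given any $\eps\le1/2$, we apply this construction with a large fixed power of $\eps$ in place of $\eps$. This meets the smallness assumptions and absorbs the implied constants, and so proves the lower bound with a suitable $\Gamma$.
\qed

\section{Unknown frequencies}\label{sec:unknown}
We now return to the problem of \cite{mkr}, where $W$ has to be found. In this section, $\eta=K^{-1/q}$. A signal is \emph{admissible} if $W\in\mathcal W(K,\eta)$ and $1/2\le|a_\w|\le3/2$ for all $\w\in W$. The samples carry independent complex Gaussian noise, whose real and imaginary parts are independent and have standard deviation
\begin{equation}\label{eq:noise}
V=\zeta\sqrt{n/\log n},\qquad n\ge2,
\end{equation}
for a fixed $\zeta>0$. For small $\zeta$, this is the level allowed by \cite[Theorem~4.1]{mkr}.

Let $\tilde\sigma_j$ be computed as in \eqref{eq:sigma} from the noisy samples. By \cite[Lemma~4.1]{mkr}, for $n\ge c$ and $0<\theta<1$,
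\begin{equation}\label{eq:noiselemma}
\Prob\Big(\sup_{\y\in\BB}|\tilde\sigma_j(\y)-\sigma_j(\y)|\ge c_1V\sqrt{\log(c_2n/\theta)/n}\Big)\le\theta.
\end{equation}

\subsection{A multivariate algorithm}
With enough directions, the registration step of \cite{mkr} can be replaced by a majority vote. Such votes are standard in sketching and in sparse Fourier algorithms \cite{ccf,kkv}.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Form $\GG=\{\y\in\BB:|\tilde\sigma_j(\y)|\ge1/4\mbox{ for more than $L/2$ indices }j\}$.
\item Return a maximal $\eta/2$-separated subset of $\GG$.
\end{enumerate}

\subsection{Bounds on the number of samples}
\begin{theorem}\label{thm:unknown}
Let $\eta=K^{-1/q}$, and let the noise be as in \eqref{eq:noise}.
\begin{itemize}
\item (\textbf{Lower bound})\\
For each $\zeta>0$ and all sufficiently large $K$, there is an admissible signal $f_1$ with the following property. For every design of order $2\le n\le K^{1+1/L}/(\log K)^{c}$, there is an admissible $f_0$, whose frequencies are those of $f_1$ with one removed, such that every test between $f_0$ and $f_1$ errs with probability at least $1/4$ on one of them.
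\item (\textbf{Upper bound})\\
Let $L\ge8q$, $\zeta\le c_1$ and $n\ge c_2K^{1+4q/L}$. Let the steps be independent and uniform on the unit sphere. For each admissible signal, with probability at least $9/10$, Algorithm~1 returns exactly $|W|$ points, one within $c_3/n$ of each frequency.
\end{itemize}
\end{theorem}

\begin{proof}
For the lower bound, take $W$ from Theorem~\ref{thm:main} with $\eps=1/\log K$, and let $f_1$ have amplitude $1$ at each point of $W$. With $c=\Gamma+\alpha$, the stated range of $n$ lies within \eqref{eq:range}. Given a design, let $f_0=f_1-F$. This signal is admissible and lacks exactly one frequency of $f_1$. The Kullback--Leibler divergence between the two laws of the data is
$$
\frac{n\|F\|_D^2}{2V^2}\le\frac{\log n}{2\zeta^2(\log K)^2}\le\frac1{\zeta^2\log K}.
$$
For large $K$, Pinsker's inequality bounds the total variation distance by $1/2$. The two error probabilities of any test then add up to at least $1/2$.

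For the upper bound, let $\mathcal N\supseteq W$ be a $1/n$-net of $\BB$ with $\O(n^q)$ points. We claim that each of the following events has probability at least $29/30$.
\begin{itemize}
\item[(i)] At each point of $\mathcal N$, fewer than $q+L/4$ indices fail to be clear.
\item[(ii)] $|\tilde\sigma_j-\sigma_j|\le1/16$ on $\BB$ for every $j$.
\item[(iii)] Every $q$ of the steps form a matrix with least singular value $\gtrsim1$.
\end{itemize}
By \eqref{eq:clear}, (i) fails with probability $\lesssim n^q(K/n)^{q+L/4}\le c_2^{-L/4}$, which is small for large $c_2$. The claim for (ii) follows from \eqref{eq:noiselemma} for small $c_1$. For (iii), the finitely many singular values are positive almost surely, and their joint law depends only on $q$ and $L$.

Assume (i)--(iii). Given $\y\in\BB$, choose $\y'\in\mathcal N$ within $1/n$ of $\y$, with $\y'=\y$ if $\y\in W$. Let $\w=\w(\y')$. We have $\Psi_n(t)\le3\Psi_n(t')$ when $|t-t'|\le1/n$. So, if $\gamma$ was fixed small enough, each $j$ which is clear at $\y'$ satisfies
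$$
\big|\tilde\sigma_j(\y)-a_\w e^{-i\ip{\bb_1}{\w}}\Phi_n(\ip{\Delta_j}{\y-\w})\big|\le c\gamma+1/16\le1/8.
$$
If $\y\in W$, this gives $|\tilde\sigma_j(\y)|\ge3/8$ for more than $3L/4-q\ge L/2$ indices. Hence $W\subseteq\GG$.

Conversely, if $\y\in\GG$, then more than $L/4-q\ge q$ clear indices satisfy $|\tilde\sigma_j(\y)|\ge1/4$. For these, $|\Phi_n(\ip{\Delta_j}{\y-\w})|\ge1/12$, and \eqref{eq:loc} gives $|\ip{\Delta_j}{\y-\w}|\lesssim1/n$. By (iii), $|\y-\w|\le c_3/n$. For large $c_2$ we have $c_3/n\le\eta/8$. A maximal $\eta/2$-separated subset of $\GG$ then has exactly one point near each frequency.
\end{proof}

\section{Conclusions}
We have studied alias-free sampling along a fixed number of lines in $L$ directions. For known frequencies, the worst case threshold for $\ell^2$ stability is $n\eta=K^{1-1/q+1/L}$ up to a power of $\log K$, and choosing the lines from the ground truth does not change the exponent. A method that needs a fully separated projection has the larger exponent $2-1/q$ when $L\ge2$.

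Two gaps remain. We do not know whether the logarithm in Theorem~\ref{thm:main} is necessary. For unknown frequencies, in the setting of Section~\ref{sec:unknown} with $L\ge8q$, we have placed the exponent of the number of samples between $1+1/L$ and $1+4q/L$, but have not determined it.

\end{document}
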